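# Many ESSs in Cyclically Symmetric Games of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many evolutionarily stable states (ESSs) of prescribed support size a cyclically symmetric matrix of order $n$ can have. Bomze and Schachinger constructed such matrices for $n\le 23$ by perturbing semidefinite ones, and left open the case of odd order and even support size exceeding two. We prove that for every $n$ and all $2\le d\le n/2$, some cyclically symmetric matrix has at least $(cn/d)^{\lfloor d/2\rfloor}$ ESSs of support size $n-d$, where $c>0$ is a small absolute constant. No parity or divisibility condition is needed. Consequently, for all support sizes $2\le k\le n-2$, cyclically symmetric matrices come within a factor $C^{\min\{k,n-k\}}$ of the polytope bound that limits the perturbation method, with $C$ absolute. These estimates are asymptotic. They are informative when $\min\{k,n-k\}$ is at most a small constant multiple of $n$.

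**Keywords** Evolutionary stability · Local solutions · Quadratic optimization · Circulant matrices

## 1 Introduction

### 1.1 Motivation

The ESSs of a partnership game with symmetric $n\times n$ payoff matrix $\mathsf A$ are the strict local solutions of

$$\max_{\mathbf x\in\Delta^n}\mathbf x^\top\mathsf A\mathbf x ,$$

where $\Delta^n$ is the standard simplex. Their possible numbers were studied in [4–6], and many of the richest known examples are cyclically symmetric, i.e., symmetric and circulant.

Bomze and Schachinger [3] obtain such examples with support size $k$ by perturbing a negative-semidefinite matrix of rank $k-1$. The ESSs they count come from vertices of a polytope of dimension $d=n-k$ with at most $n$ facets [3, Prop. 1(d)]. By the Upper Bound Theorem [11], such a polytope has at most

$$P_n(k):=\binom{n-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{n-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}$$

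vertices. We call $P_n(k)$ the *polytope bound*.

For large supports, several entries in the tables of [3] are far below this bound. For instance, $P_n(n-5)$ is quadratic in $n$, while the entries for $n=14,16,\dots,22$ are $42,48,72,60,88$. For odd $n\ge9$ this row is missing, because no candidate matrix has the required rank. Even support sizes $k\ge4$ in odd order are left for future research in [3, Sect. 3].

We show that cyclically symmetric matrices reach the polytope bound up to a factor $C^{\min\{k,n-k\}}$, whatever the parities of $n$ and $k$. In particular, for fixed $d\ge2$ and all large $n$, they can have $\Omega(n^{\lfloor d/2\rfloor})$ ESSs of support size $n-d$. The estimate is uniform in $d$, so it gives exponentially many ESSs when $d$ is a sufficiently small fixed fraction of $n$.

The closest earlier results concern $d=2$, where the maximum is $n$ [5] (see also [3, Sect. 2.5]), and product constructions [4, 5]. Together they give $(n/m)^m$ ESSs of support size $n-2m$ in the cyclically symmetric class, provided $m$ divides $n$ and $n/m\ge4$. Such products are unavailable in prime order, and they do not reach the exponent $\lfloor d/2\rfloor$ for odd $d\ge5$. Without cyclic symmetry, the order of the Upper Bound Theorem is known to be attained in two related problems: Betti numbers of Čech complexes [8] and equilibria of bimatrix games [10].

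As in those constructions, our unused strategies come in adjacent pairs. The main task is to let $m$ pairs move independently on a single cycle while keeping the inertia of the matrix under control. For odd $d$, we then perturb a segment of equilibria so that exactly one more strategy drops out. The use of segments was suggested in [3, Sect. 3], although we do not start from a semidefinite matrix.

### 1.2 Notation and Preliminaries

Let $\mathcal C^n$ be the space of cyclically symmetric $n\times n$ matrices, $\mathsf I$ the identity matrix, $\mathbf e$ the all-ones vector, and $\mathbf 1_T$ the indicator vector of a set $T$. An ESS $\mathbf x$ is *quasistrict* if $[\mathsf A\mathbf x]_i<\mathbf x^\top\mathsf A\mathbf x$ whenever $x_i=0$. We put

$$u_n(k):=\max_{\mathsf A\in\mathcal C^n}\big|\{\text{quasistrict ESSs of }\mathsf A\text{ with support size }k\}\big| .$$

We use a standard criterion [3, Prop. 1(c)]. A point $\mathbf x\in\Delta^n$ with support $S$ is a quasistrict ESS if $\mathsf A\mathbf x$ is constant on $S$ and strictly smaller elsewhere, and $\mathsf A_{S\times S}$ is negative-definite on $\mathbf e^\perp$. For large supports it is easier to work with the inverse matrix.

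**Proposition 1** *Let $\mathsf H\in\mathcal C^n$ be nonsingular, let $T$ be a nonempty proper subset of the indices, and let $\rho\in\mathbb R$. Suppose that*

*(a) some $\mathbf w\ge\mathbf o$ with support $T$ satisfies $[\mathsf H\mathbf w]_i=\rho$ for $i\in T$ and $[\mathsf H\mathbf w]_i<\rho$ for $i\notin T$;*

*(b) $\mathsf H_{T\times T}$ is nonsingular and has as many positive eigenvalues as $\mathsf H$.*

*Then $\mathsf A=\mathsf H^{-1}\in\mathcal C^n$ has a quasistrict ESS whose support is the complement $S$ of $T$.*

*Proof* The vector $\mathbf x=\rho\mathbf e-\mathsf H\mathbf w$ is nonnegative with support $S$. Since $\mathsf A\mathbf e$ is a multiple of $\mathbf e$, the vector $\mathsf A\mathbf x=\rho\mathsf A\mathbf e-\mathbf w$ is constant on $S$ and smaller on $T$. Further, $\mathsf A_{S\times S}$ is the inverse of the Schur complement of $\mathsf H_{T\times T}$ in $\mathsf H$. The inertias of a nonsingular principal block and of its Schur complement add up to the inertia of the matrix [9]. Hence $\mathsf A_{S\times S}$ is negative-definite by (b). It remains to normalize $\mathbf x$. □

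All constants implied by $O(\cdot)$ are absolute. We write $E(x):=\exp(2\pi\mathrm i x)$, and $\langle t\rangle$ for the distance from $t$ to the nearest integer. For a statement $Q$, the symbol $[Q]$ is $1$ if $Q$ holds and $0$ otherwise.

## 2 Main Results

**Theorem 2** *There is an absolute constant $c_0\in(0,1)$ such that, for all integers $n,d$ with $2\le d\le n/2$,*

$$u_n(n-d)\ \ge\ \Big(\frac{c_0n}{m}\Big)^{m},\qquad\text{where } m=\lfloor d/2\rfloor .$$

**Corollary 3** *There is an absolute constant $C$ such that, for all integers $n,k$ with $2\le k\le n-2$,*

$$u_n(k)\ \ge\ C^{-\min\{k,n-k\}}\,P_n(k).$$

*Moreover, $\log u_n(k)\ge(1-o(1))\log P_n(k)$ whenever $2\le\min\{k,n-k\}=o(n)$.*

In this section we prove Theorem 2 in its essential range $2\le m\le c_0n$. In Sect. 2.1 we build a function on a circle of length $m$ that has at most $2m$ nonnegative Fourier coefficients and vanishes near all nonzero integers. Pairs of strategies placed near different integers then do not interact. Section 2.2 controls their combined effect on the remaining strategies, uniformly in $m$. Section 2.3 treats even $d$, and Sect. 2.4 treats odd $d$. The remaining cases are elementary and are dealt with in Sect. 3.

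### 2.1 A Kernel with Few Positive Frequencies

Fix $m\ge2$. Let $\mathbb T=\mathbb R/m\mathbb Z$, and let $|t|$ be the distance of $t\in\mathbb T$ from $0$. For a function $F$ on $\mathbb T$ and $\xi\in\frac1m\mathbb Z$, put $\hat F(\xi)=\int_{\mathbb T}F(t)E(-\xi t)\,dt$. Thus the Fourier series of $F$ is $\frac1m\sum_\xi\hat F(\xi)E(\xi t)$. For functions on $\mathbb R$ we use the same symbol and integrate over $\mathbb R$.

Let $D$ be the Dirichlet kernel given by $\hat D(\xi)=1,\frac12,0$ for $|\xi|<\frac12$, $|\xi|=\frac12$, $|\xi|>\frac12$, respectively. Then $|D|\le1$, $|D'|\le\pi$, and

$$D(t)=g(t)\sin\pi t,\qquad g(t)=\begin{cases}1/(m\sin(\pi t/m)),&m\text{ odd},\\ \cot(\pi t/m)/m,&m\text{ even}.\end{cases}\tag{1}$$

Orthogonality of characters gives

$$D_\xi(s):=\sum_{j\in\mathbb Z_m}D(j+s)E(-\xi j)=\sum_{r\equiv\xi\ (\mathrm{mod}\ 1)}\hat D(r)E(rs).\tag{2}$$

So $D_\xi(s)$ is either $E(rs)$ with $|r|<\frac12$, or $\cos\pi s$. In particular $D_0\equiv1$.

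Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. For $0<\eta\le\frac18$, flatten $D$ near the integers by setting

$$\tilde D(j+s):=\big(1-\chi(s/\eta)\big)D(j+s)+\chi(s/\eta)\,[j=0]\qquad(j\in\mathbb Z_m,\ |s|\le\tfrac12).$$

Then $\tilde D\le1$ and $\sum_{j\in\mathbb Z_m}\tilde D(t-j)=1$.

To compensate for the flattening we use Wendland's function [12]

$$\phi(s)=(1-|s|)_+^3\,(1+3|s|).$$

It is of class $C^2$, nonincreasing in $|s|$, and satisfies $\phi(0)=1$ and $|\phi''|\le12$. Integration by parts gives, with $v=2\pi\xi$,

$$\hat\phi(\xi)=48\,(2v+v\cos v-3\sin v)/v^5 .$$

This is positive, because $v-3\sin v/(2+\cos v)$ has derivative $(1-\cos v)^2/(2+\cos v)^2$. Hence $\hat\phi(\xi)$ lies between two positive multiples of $(1+|\xi|)^{-4}$.

For positive parameters $K$ and $\varepsilon$, put

$$\theta=\eta/16,\qquad \mu=K\eta^3+\varepsilon,\qquad f(t)=\mu-\sin^2\pi t,\qquad\psi(s)=\chi(s/\theta-4).$$

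Thus $\psi=1$ on $[3\theta,5\theta]$ and $\psi=0$ outside $(2\theta,6\theta)$. Regarding $\psi$ as a function on $\mathbb T$, define for $0\le\rho\le\varepsilon$ the even functions

$$H_0(t)=f(t)\tilde D(t)-K\eta^3\phi(|t|/\eta),\qquad H(t)=H_0(t)+\rho\,\psi(t-1)+\rho\,\psi(-t-1).$$

The two terms containing $\psi$ are needed only for odd $d$.

**Lemma 4** *There are absolute constants $K,\eta,\varepsilon$ with $K\eta\le\frac12$ and $\varepsilon\le\theta^2$ such that, for all $m\ge2$ and $0\le\rho\le\varepsilon$,*

$$\hat H(\xi)<0\quad\text{unless}\quad\tfrac12<|\xi|\le\tfrac32 .$$

*Moreover, $\hat H_0(\xi)=O((1+|\xi|)^{-4})$.*

*Proof* Suppose for the moment only that $\eta\le\frac18$ and $0<\mu\le\eta^2$. We have

$$\widehat{fD}(\xi)=(\mu-\tfrac12)\hat D(\xi)+\tfrac14\hat D(\xi-1)+\tfrac14\hat D(\xi+1),$$

which is negative for $|\xi|\le\frac12$ and zero for $|\xi|>\frac32$. By (2), the Fourier coefficient of $f(\tilde D-D)$ at $\xi$ equals

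$$\int\chi(s/\eta)f(s)\big(1-D_\xi(s)\big)E(-\xi s)\,ds=\eta^4\hat G(\eta\xi),$$

where

$$G(v)=\chi(v)\cdot\frac{f(\eta v)}{\eta^2}\cdot\frac{1-D_\xi(\eta v)}{\eta}.$$

On $[-2,2]$, each of the three factors is bounded by an absolute constant, and so are its first four derivatives. So the coefficient is $O(\eta^4(1+\eta|\xi|)^{-4})$.

The term $K\eta^3\phi(|t|/\eta)$ has coefficient $K\eta^4\hat\phi(\eta\xi)$. Therefore a sufficiently large absolute constant $K$ ensures

$$\hat H_0(\xi)\le-\eta^4(1+\eta|\xi|)^{-4}\quad\text{unless }\tfrac12<|\xi|\le\tfrac32 .$$

Now fix $\eta=\min\{\frac18,\frac1{2K}\}$. Every $\varepsilon\le\theta^2$ then gives $\mu\le\eta^2$, as assumed. The terms containing $\psi$ have coefficients $O(\varepsilon(1+|\xi|)^{-4})$, so a sufficiently small absolute $\varepsilon$ preserves negativity. The same estimates give the bound on $\hat H_0$. □

These constants stay fixed from now on. Note that $H_0$ has Lipschitz constant $O(1)$. Define

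$$h(t):=\sum_{j\in\mathbb Z_m}H_0(t-j)=\varepsilon-\sin^2\pi t+K\eta^3\big(1-\phi(\langle t\rangle/\eta)\big).$$

On $[-\eta,\eta]$ we have $h''\le-2\pi^2\cos\frac\pi4+12K\eta<-6$. For $\langle t\rangle\ge\eta$ we use $\sin^2\pi t\ge4\langle t\rangle^2$ instead. This gives, for all $t$,

$$\varepsilon-10\langle t\rangle^2\le h(t)\le\varepsilon-3\langle t\rangle^2 .\tag{3}$$

By construction, for $j\in\mathbb Z_m$ and $|s|\le\eta=16\theta$,

$$H(j+s)=[j=0]\,h(s)+[j=1]\,\rho\,\psi(s)+[j=-1]\,\rho\,\psi(-s).\tag{4}$$

Finally, if $\langle t\rangle\ge8\theta$, then $f(t)\le\mu-\eta^2\le0$. Since $\phi$ is nonincreasing in $|s|$ and $\tilde D\le1$, we obtain

$$h(t)-H_0(t-1)\le f(t)\big(1-\tilde D(t-1)\big)\le0\qquad\text{for }\langle t\rangle\ge8\theta .\tag{5}$$

### 2.2 Balanced Displacements

Put $\delta=m/n$ and identify the $n$ strategies with the grid $\Gamma=\delta\mathbb Z/m\mathbb Z\subset\mathbb T$. We want to move each integer $j$ to a grid point within distance $\omega$ without changing $\sum_jH_0(t-j)$ by much. As $H_0$ decays only like $1/|t|$, termwise estimates give an error $O(\omega\log m)$. The next lemma lets us remove the logarithm. It is a counting relative of vector balancing results such as those in [1].

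**Lemma 5** *Let $\Omega_0,\dots,\Omega_{m-1}$ be finite probability spaces whose points have probability at most $q$. Let $X_j$ map $\Omega_j$ to a real Hilbert space, with $\mathbb EX_j=0$ and $\|X_j\|\le1$. Then at least $(2q)^{-m}$ points of $\prod_j\Omega_j$ satisfy*

$$\Big\|\sum_{j\in J}X_j\Big\|\le15\,|J|^{4/5}\quad\text{for every interval }J\text{ of indices.}$$

*Proof* Append one-point spaces with $X_j=0$ until the number of indices is a power of two, smaller than $2m$. Write $S_J=\sum_{j\in J}X_j$. We claim that each dyadic block $I$ of length $2^r$ admits a probability distribution on $\prod_{j\in I}\Omega_j$ such that

1. its density with respect to the product distribution is at most $(4/3)^{2^r-1}$;
2. $\mathbb ES_I=0$ and $\mathbb E\|S_I\|^2\le3^r$;
3. on its support, $\|S_J\|\le3\cdot3^{s/2}$ for each dyadic block $J\subseteq I$ of length $2^s$.

This is clear for $r=0$. Consider two blocks of length $2^r$ forming a dyadic block, with sums $S,S'$. Let $B,B'$ be the events that $\|S\|$, respectively $\|S'\|$, exceeds $2\cdot3^{r/2}$. Their probabilities $p,p'$ are at most $\frac14$. Multiply the product of the two distributions by

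$$1-\frac{(\mathbf 1_B-p)(\mathbf 1_{B'}-p')}{(1-p)(1-p')}.$$

This factor lies in $[0,\frac43]$, preserves both marginals, and vanishes on $B\times B'$. So property 1 holds, the mean stays zero, and on the new support

$$\|S+S'\|\le5\cdot3^{r/2}\le3\cdot3^{(r+1)/2}.$$

By the Cauchy–Schwarz inequality, $\|\mathbb E(S\mathbf 1_B)\|\le\frac12 3^{r/2}$, and likewise for $S'$. Hence the expected inner product of $S$ and $S'$ under the new distribution is at most $\frac14\cdot\frac{16}{9}\cdot3^r$. Thus $\mathbb E\|S+S'\|^2\le(2+\frac89)3^r\le3^{r+1}$, which proves the claim.

For the full block, each point has probability at most $(4/3)^{2m}q^m\le(2q)^m$. So the support has at least $(2q)^{-m}$ points. Every interval $J$ is a disjoint union of dyadic blocks, at most two of each length. Therefore $\|S_J\|\le6\sum_{2^s\le|J|}3^{s/2}\le15|J|^{4/5}$ on the support. □

**Lemma 6** *Let $\omega\le\frac14$ be an integer multiple of $\delta$ with $\delta\le\omega^2$. There are at least $(\omega/(2\delta))^m$ tuples $(a_j)_{j\in\mathbb Z_m}$ of grid points with $|a_j-j|<\omega$ and*

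$$\sum_{j\in\mathbb Z_m}H_0(t-a_j)=h(t)+O(\omega)\qquad\text{for all }t\in\mathbb T.\tag{6}$$

*Proof* Let $\tau(s)=\omega^{-1}(1-|s|/\omega)_+$, and let $a_j$ take the value $a\in\Gamma$ with probability $\delta\,\tau(a-j)\le\delta/\omega$. These probabilities sum to one because $\omega/\delta$ is an integer.

We first estimate the mean of the sum in (6). Expanding $\sum_j\tau(\cdot-j)$ and $H_0$ into Fourier series gives

$$\mathbb E\sum_jH_0(t-a_j)=\sum_{l\in\mathbb Z}\sum_{i\in\mathbb Z}\hat\tau(i)\,\hat H_0(i+l/\delta)\,E\big((i+l/\delta)t\big),$$

where $\hat\tau(i)=\big(\frac{\sin\pi\omega i}{\pi\omega i}\big)^2$. The part with $l=0$ is $(\tau*h)(t)=h(t)+O(\omega)$. For $l\ne0$, one of $|i|$ and $|i+l/\delta|$ is at least $|l|/(2\delta)$. By Lemma 4, the inner sum is then $O\big((\delta/(\omega l))^2+(\delta/|l|)^3\big)$. As $\delta\le\omega^2$, the mean is $h(t)+O(\omega)$.

Next we treat the deviation from the mean. By (1), for real $s$ with $\frac12\le|s|\le\frac34m$,

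$$H_0(s)=F(s)g(s),\qquad F(s):=f(s)\big(1-\chi(\langle s\rangle/\eta)\big)\sin\pi s .$$

In this range $g(s)=O(|s|^{-1})$ and $g'(s)=O(s^{-2})$. The function $F$ is smooth, does not depend on $m$, and satisfies $F(s+1)=-F(s)$.

Write $a_j=j+s_j$ with $|s_j|<\omega$, extend $(s_j)$ periodically to $j\in\mathbb Z$, and put

$$X_j(t)=(-1)^j\big(F(t-s_j)-\mathbb EF(t-s_j)\big).$$

We regard $X_j$ as an element of the Hilbert space of $2$-periodic functions with squared norm $\int_0^2(X^2+X'^2)$. Then $\|X_j\|=O(\omega)$, and this norm controls the supremum norm. Apply Lemma 5 to suitable multiples of $X_0,\dots,X_{m-1}$. Since $X_{j+m}=(-1)^mX_j$, we get at least $(\omega/(2\delta))^m$ tuples for which

$$\sup_t\Big|\sum_{j\in J}X_j(t)\Big|=O(\omega|J|^{4/5})\tag{7}$$

holds for every set $J$ of at most $m$ consecutive integers.

Fix such a tuple and $t\in\mathbb R$. Represent $\mathbb Z_m$ by consecutive integers $j$ with $|t-j|\le m/2$. The at most two terms with $|t-j|<1$ deviate from their means by $O(\omega)$. For the others,

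$$H_0(t-a_j)-\mathbb EH_0(t-a_j)=X_j(t)\,g(t-j)+O(\omega|t-j|^{-2}).$$

Summation by parts on each side of $t$, using (7), bounds the total by $O\big(\omega\sum_{l\ge1}l^{4/5-2}\big)=O(\omega)$. □

We call these tuples *balanced*.

### 2.3 Construction

Let $\omega_0\le\theta/8$ be an absolute constant, so small that the error terms $O(\omega)$ in the next two proofs have modulus below $\varepsilon/2$ whenever $\omega\le\omega_0$. Put $c_0=\omega_0^2/4$ and assume

$$2\le m\le c_0n .$$

Let $\omega$ be the largest multiple of $\delta$ not exceeding $\omega_0$. Then $\omega\ge\omega_0/2$, $\delta\le\omega^2$ and $\omega+\delta\le\theta/4$. Also

$$\Big(\frac{\omega}{2\delta}\Big)^m\ge\Big(\frac{c_0n}{m}\Big)^m.\tag{8}$$

Define

$$\bar h(s)=\tfrac12\big(h(s)+h(s-\delta)\big),\qquad\rho:=\bar h(0)=\bar h(\delta).$$

By (3) we have $\varepsilon/2\le\rho\le\varepsilon$, after decreasing $\omega_0$ if necessary. The function $\bar h$ is strictly concave for $|s|\le15\theta$. In this range, therefore, $\bar h(s)<\rho$ for $s\notin[0,\delta]$, and $\bar h$ is strictly decreasing for $s\ge\delta$.

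With this value of $\rho$, let $\mathsf H=(H(s-t))_{s,t\in\Gamma}\in\mathcal C^n$. Given a balanced tuple, we call $T_j=\{a_j,a_j+\delta\}$ the $j$th *pair*. The $j$th *cell* is the set of grid points $j+s$ with $|s|\le8\theta$.

**Proposition 7** *The matrix $\mathsf H$ is nonsingular with exactly $2m$ positive eigenvalues, and $\mathsf H^{-1}$ has at least $(c_0n/m)^m$ quasistrict ESSs of support size $n-2m$.*

*Proof* Fix a balanced tuple, and put $T=\bigcup_jT_j$ and $\mathbf w=\frac12\mathbf 1_T$. By (4), $\mathsf H_{T\times T}$ is block diagonal with blocks

$$\begin{pmatrix}h(0)&h(\delta)\\h(\delta)&h(0)\end{pmatrix}.$$

Their eigenvalues $2\rho$ and $h(0)-h(\delta)$ are positive. So $\mathsf H$ has at least $2m$ positive eigenvalues.

On the other hand, the eigenvalues of $\mathsf H$ are the sums of $\hat H(\xi)/\delta$ over the $n$ residue classes of $\frac1m\mathbb Z$ modulo $1/\delta$. Exactly $2m$ frequencies satisfy $\frac12<|\xi|\le\frac32$. By Lemma 4, at least $n-2m$ eigenvalues are therefore negative. This proves the first assertion and condition (b) of Proposition 1.

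For condition (a), first let $t=j+s$ lie in cell $j$. By (4), the pair $T_j$ contributes $\bar h(t-a_j)$ to $[\mathsf H\mathbf w]_t$. The only other possible contribution comes from $T_{j-1}$ if $s>7\theta/4$, or from $T_{j+1}$ if $s<-7\theta/4$. It lies in $[0,\rho]$. If it is nonzero, then $t$ has distance at least $\theta$ from $T_j$, so $\bar h(t-a_j)\le\varepsilon-3\theta^2<0$. Thus $[\mathsf H\mathbf w]_t\le\rho$ in cell $j$, with equality exactly on $T_j$.

If $t$ lies in no cell, then (6), the Lipschitz continuity of $h$, and (3) give

$$[\mathsf H\mathbf w]_t=h(t)+O(\omega)<\varepsilon/2\le\rho .$$

Hence Proposition 1 applies. Different tuples give different sets $T$, so Lemma 6 and (8) finish the proof. □

### 2.4 Perturbation

We turn to support size $n-2m-1$, which is even when $n$ is odd. We remove the pair $T_1$ and reinsert it where its interaction with $T_0$ equals $\rho$. Weight can then be transferred between these two pairs without affecting the equations on any pair. A first perturbation stops this transfer at one prescribed additional strategy. A second perturbation gives that strategy positive weight.

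**Proposition 8** *Arbitrarily close to $\mathsf H^{-1}$ there are matrices in $\mathcal C^n$ with at least $(c_0n/m)^m$ quasistrict ESSs of support size $n-2m-1$.*

*Proof* Let $\ell$ be the grid point in $[1+4\theta,1+4\theta+\delta)$. Let $\mathsf B\in\mathcal C^n$ have $(s,t)$ entry $1$ if $s-t=\pm\ell$, and $0$ otherwise. We will use the inverse of

$$\mathsf H+\alpha\mathsf B-\beta\mathsf I,$$

where first $\alpha>0$ and then $\beta>0$ is chosen small. By Proposition 7, this matrix is nonsingular with $2m$ positive eigenvalues.

Fix a balanced tuple and an integer $i$ with $2\le i\le\theta/(2\delta)$. Put

$$r=a_0+\ell,\qquad b=r-i\delta,\qquad L=\{b,b+\delta\},$$

$$T^0=\bigcup_{j\ne1}T_j,\qquad T'=T^0\cup L,\qquad T=T'\cup\{r\}.$$

The points of $L\cup\{r\}$, and also their differences with the points of $T_0$, lie in $1+[3\theta,5\theta]$. By (4), the entries of $\mathsf H$ between $L\cup\{r\}$ and $T_0$ all equal $\rho$. Those between $L\cup\{r\}$ and $T^0\setminus T_0$ vanish. Also $\mathsf B_{T'\times T'}=\mathsf O$, because $i\ge2$. Define

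$$\mathbf w^0=\tfrac12\mathbf 1_{T^0},\qquad\mathbf z=\tfrac12(\mathbf 1_L-\mathbf 1_{T_0}),\qquad\mathsf H'=\mathsf H+\alpha\mathsf B .$$

*Step 1: inertia.* The block $\mathsf H'_{T'\times T'}$ is positive-semidefinite of order $2m$, with kernel spanned by $\mathbf z_{T'}$. Indeed, on $T_0\cup L$ its eigenvalues are $4\rho$, $0$, and twice $h(0)-h(\delta)$. Its other diagonal blocks are as in Proposition 7. Furthermore,

$$[\mathsf H'\mathbf z]_r=\bar h(r-b)-\rho-\alpha/2<0.\tag{9}$$

Eliminating a positive-definite part of order $2m-1$ from $\mathsf H'_{T\times T}$ therefore leaves a $2\times2$ matrix with a zero diagonal entry and nonzero off-diagonal entries. So $\mathsf H'_{T\times T}$ is nonsingular with $2m$ positive eigenvalues.

*Step 2: transfer of weight.* Define $\lambda\in(0,1)$ by

$$(1-\lambda)(\rho+\alpha/2)+\lambda\,\bar h(r-b)=\rho,\tag{10}$$

and put $\mathbf w=\mathbf w^0+\lambda\mathbf z$. Since $\lambda\to0$ as $\alpha\to0$, we may assume $\lambda<\frac12$. The vector $\mathbf w$ is nonnegative with support $T'$. By Step 1 and (10), $\mathsf H'\mathbf w$ equals $\rho$ on $T$. We claim that, for small $\alpha$,

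$$[\mathsf H'\mathbf w]_t<\rho\qquad\text{for all }t\notin T.\tag{11}$$

For $t$ outside cell $1$, it suffices by continuity to show $[\mathsf H\mathbf w^0]_t<\rho$. In a cell $j\ne1$ this follows from the proof of Proposition 7, since the omitted pair made a nonnegative contribution there. If $t$ lies in no cell, then (6) and (5) give

$$[\mathsf H\mathbf w^0]_t=h(t)-H_0(t-1)+O(\omega)<\varepsilon/2\le\rho .$$

Now let $t=1+s$ lie in cell $1$. If $s\ge0$, only $L$ and $T_0$ contribute, and

$$[\mathsf H'\mathbf w]_t\le\lambda\,\bar h(t-b)+(1-\lambda)\Big(\rho+\frac\alpha2\,\big[t\in\{r,r+\delta\}\big]\Big).$$

For $t\notin\{b,b+\delta,r,r+\delta\}$ this is below $\rho$, because $\bar h(t-b)<\rho$. For $t=r+\delta$ it is below $\rho$ by (10), because $\bar h(r+\delta-b)<\bar h(r-b)$.

If $s<0$, only $L$ and $T_2$ contribute (with $T_2=T_0$ when $m=2$), so

$$[\mathsf H'\mathbf w]_t\le\lambda\,\bar h(t-b)+\rho+\alpha/2 .$$

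Here $b-t\ge3\theta$, whence $\bar h(t-b)\le-26\theta^2$ by (3). On the other hand, $r-b\le\theta/2$, so (10) and (3) give

$$\frac\alpha2=\frac{\lambda}{1-\lambda}\big(\rho-\bar h(r-b)\big)\le5\lambda\theta^2 .$$

This proves (11).

*Step 3: positive weight at $r$.* Keep $\alpha$ fixed. For small $\beta\ge0$, let $\mathbf w(\beta)$ be the unique vector that vanishes outside $T$ and satisfies

$$[(\mathsf H'-\beta\mathsf I)\mathbf w(\beta)]_t=\rho\qquad(t\in T).$$

By Step 1, it depends continuously on $\beta$, and $\mathbf w(0)=\mathbf w$. Multiply these equations by $z_t$ and add them. Since $\mathbf e^\top\mathbf z=0$ and $\mathsf H'\mathbf z$ vanishes on $T'$, we get

$$[\mathsf H'\mathbf z]_r\;w_r(\beta)=\beta\,\mathbf z^\top\mathbf w(\beta).$$

Now $\mathbf z^\top\mathbf w(0)=\lambda-\frac12<0$. By (9), it follows that $w_r(\beta)>0$ for small $\beta>0$. Positivity on $T'$, the inequalities (11), and the inertia in Step 1 all persist. Hence Proposition 1 applies to $\mathsf H'-\beta\mathsf I$ and $T$, where $|T|=2m+1$.

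*Step 4: counting.* There are finitely many choices of the tuple and of $i$, and $\mathsf B$ depends on neither. So one choice of $\alpha$ and $\beta$ serves for all of them.

The set $T$ determines $i$ and $(a_j)_{j\ne1}$. Each $(a_j)_{j\ne1}$ comes from at most $2\omega/\delta$ balanced tuples. There are at least $\theta/(2\delta)-2\ge\theta/(4\delta)\ge2\omega/\delta$ choices of $i$. Thus we obtain at least $(\omega/(2\delta))^m$ different sets $T$, and (8) completes the proof. □

## 3 The Remaining Support Sizes

### 3.1 A Single Arc of Unused Strategies

The following construction is a discrete form of the bump solutions in the ring model of [2].

**Lemma 9** *If $2\le d\le n/2$, then $u_n(n-d)\ge n$.*

*Proof* Put $\vartheta=\pi/n$ and $\varphi_i=(2i-d-1)\vartheta$ for $1\le i\le n$. The addition theorem for the cosine allows us to choose $\rho$ with

$$0\le\frac{\cos d\vartheta}{\cos\vartheta}<\rho<\cos((d-1)\vartheta) .$$

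Then $w_i=(\cos\varphi_i-\rho)_+$ defines a vector with support $T=\{1,\dots,d\}$. Let $\sigma=\sum_iw_i\cos\varphi_i>0$ and

$$\mathsf H=\sigma^{-1}\big(\cos(\varphi_i-\varphi_j)\big)_{i,j}-\mathsf I\in\mathcal C^n .$$

By symmetry, $[\mathsf H\mathbf w]_i=\cos\varphi_i-w_i$. This gives condition (a) of Proposition 1.

Apart from $-1$, the eigenvalues of $\mathsf H_{T\times T}$ are $\sigma^{-1}\sum_T\cos^2\varphi_i-1$ and $\sigma^{-1}\sum_T\sin^2\varphi_i-1$. Both are positive, since

$$\sum_T\cos^2\varphi_i-\sigma=\rho\,\frac{\sin d\vartheta}{\sin\vartheta},\qquad\sum_T\sin^2\varphi_i-\sigma=\frac{\sin d\vartheta}{\sin\vartheta}\Big(\rho-\frac{\cos d\vartheta}{\cos\vartheta}\Big).$$

As $\mathsf H$ has $n-2$ eigenvalues equal to $-1$, it is nonsingular and (b) holds. The $n$ cyclic shifts of $T$ give different ESSs. □

*Proof of Theorem 2* For $2\le m\le c_0n$, apply Propositions 7 and 8. If $m=1$ or $m>c_0n$, then $(c_0n/m)^m\le n$, and Lemma 9 applies. □

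### 3.2 Small Supports

For small supports, the clique construction of Cannings and Vickers [6] suffices.

**Lemma 10** *If $2\le k\le n/2$, then $u_n(k)\ge(n/(8k))^k$.*

*Proof* For an integer $a\ge2$, join two elements of $\mathbb Z_n$ if their cyclic distance is at least $a$. Let $\mathsf A\in\mathcal C^n$ have entry $0$ on the diagonal, $1$ on edges, and $-1$ elsewhere.

A $k$-set $S$ whose cyclic gaps all lie in $[a,2a-1]$ is a maximal clique. For $\mathbf x=\frac1k\mathbf 1_S$, the vector $\mathsf A\mathbf x$ equals $\frac{k-1}k$ on $S$ and is at most $\frac{k-2}k$ elsewhere. Since $\mathsf A_{S\times S}=\mathbf e\mathbf e^\top-\mathsf I$, the point $\mathbf x$ is a quasistrict ESS.

Put $\nu=n/k$. If $\nu<8$, one such set suffices: take $a=\lfloor\nu\rfloor$ and gaps in $\{a,a+1\}$. If $\nu\ge8$, take $a=\lceil2\nu/3\rceil$ and

$$S=\{\lfloor j\nu\rfloor+r_j:0\le j<k\}$$

with arbitrary integers $0\le r_j\le\nu/5$. All gaps lie strictly between $2\nu/3$ and $4\nu/3$, and we obtain at least $(\nu/5)^k$ sets. □

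*Proof of Corollary 3* A polytope of dimension $n-k$ with at most $n$ facets has at most $\binom nk$ vertices, and the polytope bound is attained [11]. Hence $P_n(k)\le(en/k)^k$. With $m=\lfloor(n-k)/2\rfloor$, the defining formula also gives

$$P_n(k)\le2\binom nm\le2\Big(\frac{en}m\Big)^m .$$

Both assertions follow by comparing the first bound with Lemma 10 when $k\le n/2$, and the second with Theorem 2 when $k\ge n/2$. □

**Remark 1** The constant $c_0$ is very small, and our results do not improve any individual entry in the tables of [3]. They show that the rows $k=n-d$, including those missing for odd $n$, can be continued with growth at least of order $n^{\lfloor d/2\rfloor}$ for each fixed $d\ge2$. When neither $k/n$ nor $1-k/n$ is small, Corollary 3 says no more than $u_n(k)\ge1$.

**Remark 2** For $2\le k=o(n)$, the lower bound on $\log u_n(k)$ is asymptotically optimal among all symmetric matrices, because each support carries at most one ESS. For large supports, our benchmark is the polytope bound. It limits the construction in [3], but we do not claim that it limits $u_n(k)$. Whether $u_n(n-d)$ has exact order $n^{\lfloor d/2\rfloor}$ for every fixed $d\ge2$ is not decided here.
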